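# RENORMING ASYMPTOTICALLY NONEXPANSIVE MAPPINGS IN HILBERT SPACES: A SHARP DYADIC CRITERION FOR LINEAR OPERATORS AND A NONLINEAR OBSTRUCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when an asymptotically nonexpansive mapping becomes nonexpansive after a change of Hilbert metric. A bounded linear operator $T$ on a Hilbert space is shown to be nonexpansive for an equivalent inner product whenever $\prod_{k\ge0}\max\{1,\|T^{2^k}\|\}<\infty$. This holds, in particular, if $\|T^n\|\le1+\theta_n$ with $\theta_n\ge 0$ and $\sum\theta_n/n<\infty$. Among upper bounds on the norms $\|T^{2^k}\|$, the product condition is optimal, even for asymptotically nonexpansive operators. For nonlinear mappings no positive rate suffices. Given any strictly positive sequence $\{\theta_n\}$, we construct a self-mapping of a rectangle, with $n$th iterate $(1+\theta_n)$-Lipschitzian, that no bi-Lipschitz embedding into a Hilbert space makes nonexpansive.

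**Keywords:** asymptotically nonexpansive mapping; renorming; similarity to a contraction; power bounded operator; bi-Lipschitz embedding.

**2010 AMS Subject Classification:** 47H09, 47A05, 47A30.

## 1. Introduction

In what follows, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $\mathrm{Lip}(T)$ is the least Lipschitz constant of a mapping $T:C\to C$. Following Goebel and Kirk [1], we call $T$ asymptotically nonexpansive if

$$\mathrm{Lip}(T^n)\le1+\theta_n,\quad\forall n\ge1,\tag{1.1}$$

where $\theta_n\ge0$ and $\theta_n\to0$. We say that $T$ is *conjugate to a nonexpansive mapping* if there is a bi-Lipschitz embedding $\Phi$ of $C$ into some Hilbert space such that

$$\|\Phi(Tx)-\Phi(Ty)\|\le\|\Phi(x)-\Phi(y)\|,\quad\forall x,y\in C.\tag{1.2}$$

A bounded linear operator $T$ is *similar to a nonexpansive operator* if $\|WTW^{-1}\|\le1$ for a bounded invertible operator $W$. Equivalently, $T$ is nonexpansive for an equivalent inner product. In operator theory this is called similarity to a contraction.

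Many iterative methods have been carried over from nonexpansive mappings to the class (1.1), at the price of a condition on the decay of $\theta_n$. Schu [2] assumed $\sum\theta_n<\infty$. Cai et al. [3] and Fong [4] treated variational inequalities with an asymptotically nonexpansive constraint. The method in [4] ends each iteration with the step

$$x_{n+1}=P_C[\alpha_n\nu f(x_n)+\gamma_nx_n+((1-\gamma_n)I-\alpha_n\rho F)T^ny_n],$$

where $P_C$ is the metric projection, $f$ is a strict contraction, $F$ is strongly monotone, and $y_n$ is computed from the other constraints. The requirements on $T$ are

$$\theta_n/\alpha_n\to0,\qquad\sum_n\|T^{n+1}y_n-T^ny_n\|<\infty.\tag{1.3}$$

The passage to asymptotically nonexpansive mappings is the first improvement listed in [4, Remark 3.1]. This raises a structural question. *Does fast decay of $\theta_n$ force $T$ to be a nonexpansive mapping written in other coordinates?* The equivalent metric $\sup_{n\ge0}\|T^nx-T^ny\|$ always makes $T$ nonexpansive, but it generally loses the Hilbert geometry on which the convergence theory rests.

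For linear operators, the question belongs to the similarity problem of Sz.-Nagy. Similarity holds if all positive and negative powers are uniformly bounded [5], or if the spectral radius is less than one [6]. Foguel [7] showed that boundedness of the positive powers is insufficient. Paulsen [8] characterized similarity by complete polynomial boundedness, and Pisier [9] showed that polynomial boundedness alone is insufficient.

The closest work is that of Badea [10]. There, extending a theorem of Holbrook, similarity is derived from square-summable closeness of the powers of $T$ to those of a given nonexpansive operator. An example in [10] shows that it is not enough for the distances to tend to zero. In particular, (1.1) without a rate does not imply similarity. Criteria involving operator inequalities and resolvent bounds appear in [11] and [12], respectively. We know of no earlier criterion that uses only the numbers $\|T^n\|$, $n\ge 1$, and applies when all of them exceed one.

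Our aim is to give such a criterion and to determine whether it extends to nonlinear mappings. Put

$$M(T)=\prod_{k=0}^{\infty}\max\{1,\mathrm{Lip}(T^{2^k})\}.$$

Binary expansion gives $\sup_n\mathrm{Lip}(T^n)\le M(T)$. We prove the following.

(i) Every bounded linear operator with $M(T)<\infty$ is similar to a nonexpansive operator, with a similarity constant polynomial in $M(T)$ (Theorem 3.2).

(ii) Prescribed upper bounds on the norms $\|T^{2^k}\|$ force similarity if and only if they force $M(T)<\infty$. The counterexamples can be chosen asymptotically nonexpansive (Theorem 3.3).

(iii) An infinitesimal version of (i) holds for bi-Lipschitz bijections of $\mathbb R^d$ (Theorem 3.4).

(iv) For general nonlinear mappings, (1.1) forces conjugacy to a nonexpansive mapping if and only if some $\theta_n$ is zero. The counterexamples are planar (Theorem 3.5).

When bounds are prescribed for all powers of a linear operator, a gap remains between our necessary and sufficient conditions. It is stated in Remark 3.2.

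## 2. Preliminaries

A *form* is a function $Q(x)=\langle Ax,x\rangle$ with $A$ bounded and self-adjoint. Forms are ordered pointwise, and $Q$ is *coercive* if $Q\ge c\|\cdot\|^2$ for some $c>0$. If $Q\ge0$, then $\sqrt Q$ is a seminorm. By weak operator compactness, a uniformly bounded sequence of forms has a pointwise convergent subnet whose limit is a form.

**Lemma 2.1.** [13] *If $T$ is similar to a nonexpansive operator, then there is a constant $B$ such that $\|p(T)\|\le B\max_{z\in\mathbb C,\,|z|=1}|p(z)|$ for every real polynomial $p$.*

**Lemma 2.2.** [14] *A Lipschitzian mapping from an open subset of $\mathbb R^d$ into a Hilbert space is differentiable almost everywhere.*

**Lemma 2.3.** *Let $D\ge0$ be a form, let $R$ be a coercive form, and let $\widetilde D=D+\varepsilon R$ with $\varepsilon\ge0$. There is a bounded operator $S$ such that, for every $x\in H$,*

$$\widetilde D(Sx)=D(x),\qquad R(Sx)\le R(x),\qquad\widetilde D(x-Sx)\le\varepsilon\,[R(x)-R(Sx)].$$

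*For fixed $\varepsilon$, the operator $S$ depends continuously on $(D,R)$.*

*Proof.* If $\varepsilon=0$, take $S=I$. Otherwise, use the inner product defined by $R$, and let $A\ge0$ represent $D$ in it. Put $S=s(A)$, where $s(a)=(a/(a+\varepsilon))^{1/2}$. The assertions follow from the continuous functional calculus, because $(a+\varepsilon)s^2=a$, $0\le s\le1$, and

$$(a+\varepsilon)(1-s)^2\le(a+\varepsilon)(1-s^2)^2=\varepsilon(1-s^2).\qquad\square$$

The next lemma is a variant of the construction of Foguel [7] and of its analysis by Lebow [15]. The polynomials in the proof are of Rudin–Shapiro type; see Fournier [16].

**Lemma 2.4.** *Let $n_r$, $r\ge1$, be positive integers with $n_{r+1}>2n_r$, and let $\phi_r:\{0,\dots,n_r\}\to\mathbb R$ satisfy $\phi_r(0)=0$. Put*

$$b_n=\sum_{r:\,n_r\ge n}\ \max_{0\le j\le n_r-n}|\phi_r(j+n)-\phi_r(j)|.$$

*If $b_1<\infty$ and $\sum_r\phi_r(n_r)^2=\infty$, then there is an operator $T$ on $\ell^2\oplus\ell^2$ which satisfies $\|T^n\|\le1+b_n$ for all $n\ge1$ and is not similar to a nonexpansive operator.*

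*Proof.* Let $V$ be the forward shift on the basis $\{e_j\}_{j\ge0}$. Let $X_n$ be the matrix whose $(i,j)$ entry is $\phi_r(j+n)-\phi_r(j)$ if $i+j+n=n_r$ for some $r$, and is zero otherwise. Summing over antidiagonals gives $\|X_n\|\le b_n\le nb_1$. Comparing entries gives $X_{n+1}=V^*X_n+X_1V^n$. Hence $T(x,y)=(V^*x+X_1y,Vy)$ satisfies

$$T^n(x,y)=(V^{*n}x+X_ny,\,V^ny),\qquad\|T^n\|\le1+b_n.$$

Moreover, $\langle T^n(0,e_0),(e_0,0)\rangle$ equals $\phi_r(n_r)$ if $n=n_r$, and vanishes for all other $n$.

Take real numbers $\xi_r$ with $\sum\xi_r^2\le1$. Starting from $p_0=0$ and $q_0=1$, define

$$p_r=p_{r-1}+\xi_rz^{n_r}q_{r-1},\qquad q_r=q_{r-1}-\xi_rz^{-n_r}p_{r-1}.$$

On the unit circle, $|p_r|^2+|q_r|^2=\prod_{i\le r}(1+\xi_i^2)\le e$. By induction, the exponents of $p_r$ lie in $[1,n_r]$, those of $q_r$ lie in $(-n_r,0]$, and $q_r$ has constant term $1$. Since $n_r-n_{r-1}>n_{r-1}$, the coefficient of $z^{n_i}$ in $p_r$ is $\xi_i$ for $i\le r$.

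If $T$ were similar to a nonexpansive operator, Lemma 2.1 would give $\sum_{i\le r}\xi_i\phi_i(n_i)\le B\sqrt e$ for all $r$ and all such $\xi$. This contradicts $\sum\phi_i(n_i)^2=\infty$. □

## 3. Main Results

The positive results all follow from the next theorem. It replaces a sequence of forms that almost decreases across dyadic intervals by one that decreases exactly. The constant does not depend on the length of the sequence or on the dimension.

**Theorem 3.1.** *Let $K\ge1$, let $\rho_0,\dots,\rho_K\ge1$ satisfy $\rho_k\le\rho_{k-1}^2$, and put $M=\prod_{k=0}^K\rho_k$. Suppose that $G_0,\dots,G_{2^K}$ are coercive forms with*

$$G_{(j+1)2^k}\le\rho_k^2\,G_{j2^k},\qquad0\le k\le K,\quad0\le j<2^{K-k}.$$

*Then there are forms $P_0\ge P_1\ge\dots\ge P_{2^K}$ such that*

$$c^{-1}G_t\le P_t\le c\,G_t,\quad 0\le t\le 2^K,\qquad\text{where } c=6M^{80}.$$

*For fixed $\rho_0,\dots,\rho_K$, the forms $P_t$ depend continuously on $G_0,\dots,G_{2^K}$.*

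*Proof.* Put $a_k=\rho_k^{-2}$ and $\tau=2\log M$, and put $\varepsilon_k=a_k-a_{k-1}^2$ for $k\ge1$. Then

$$\prod_{k=0}^Ka_k=e^{-\tau},\qquad\varepsilon_k\ge0,\qquad\sum_{k=1}^K\varepsilon_k\le\sum_{k=1}^K(1-a_{k-1}^2)\le2\tau.\tag{3.1}$$

The argument has five steps.

**Step 1.** We construct the forms $P_t$.

For a dyadic interval $J=[l,r]=[j2^k,(j+1)2^k]$, put $D_J=G_l-a_kG_r$. By hypothesis, $D_J\ge0$. If $k\ge1$ and $J',J''$ are the left and right halves of $J$, then

$$D_{J'}+a_{k-1}D_{J''}=D_J+\varepsilon_kG_r=:\widetilde D_J.\tag{3.2}$$

Let $S_J$ be the operator given by Lemma 2.3 for $D_J$, $G_r$ and $\varepsilon_k$.

Given $x\in H$, attach a vector $x_J$ and a weight $w_J$ to each dyadic interval. For $J=[0,2^K]$, take $x_J=x$ and $w_J=1$. Continue by

$$x_{J'}=x_{J''}=S_Jx_J,\qquad w_{J'}=w_J,\qquad w_{J''}=a_{k-1}w_J.$$

Each $x_J$ depends linearly on $x$, and $e^{-\tau}\le w_J\le1$. The forms $\mu_J(x)=w_JD_J(x_J)$ are nonnegative. By (3.2) and Lemma 2.3, they are also additive:

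$$\mu_{J'}(x)+\mu_{J''}(x)=w_J\widetilde D_J(S_Jx_J)=\mu_J(x).\tag{3.3}$$

Define

$$P_t=a_KG_{2^K}+\sum_{t\le i<2^K}\mu_{[i,i+1]}.$$

These forms decrease in $t$ and depend continuously on the data. The required bounds are clear for $t=2^K$.

**Step 2.** We express $P_t$ and $G_t$ along one chain of intervals.

Fix $t<2^K$ and $x\ne0$. Let $J_K\supset\dots\supset J_0=[t,t+1]$ be the dyadic intervals containing $[t,t+1]$, where $J_k$ has length $2^k$. Write

$$x_k=x_{J_k},\qquad z_k=x-x_k,\qquad D_k=D_{J_k},\qquad\widetilde D_k=\widetilde D_{J_k}.$$

Let $R_k=G_r$, where $r$ is the right endpoint of $J_k$. For $k\ge1$, put $E_k=D_{J_k''}$ if $J_{k-1}=J_k'$, and $E_k=0$ otherwise. Finally, put $E_0=D_0$, $R_{-1}=G_t$, $x_{-1}=x_0$ and $z_{-1}=z_0$.

From the definitions,

$$R_{k-1}=\lambda_kR_k+E_k,\qquad0\le k\le K,\tag{3.4}$$

where $\lambda_0=a_0$ and $\lambda_k\in\{a_{k-1},1\}$ for $k\ge1$. Whichever half of $J_k$ the interval $J_{k-1}$ is, (3.2) gives

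$$a_{k-1}(D_{k-1}+E_k)\le\widetilde D_k=D_k+\varepsilon_kR_k,\qquad1\le k\le K.\tag{3.5}$$

For $-1\le k\le K$, define

$$\Gamma_k=R_K(x)+\sum_{j>k}E_j(x),\qquad\Pi_k=R_K(x)+\sum_{j>k}E_j(x_{j-1}),\qquad Z_k=\sum_{j>k}E_j(z_{j-1}),$$

where the sums end at $j=K$. Write $\Gamma=\Gamma_{-1}$ and $\Pi=\Pi_{-1}$.

The interval $[t,2^K]$ is partitioned into $J_0$ and those $J_k''$ for which $J_{k-1}=J_k'$. Thus (3.3) and the bounds on the weights give the first pair of inequalities below. Iterating (3.4) gives the second:

$$e^{-\tau}\Pi\le P_t(x)\le\Pi,\qquad e^{-2\tau}\Gamma\le G_t(x)\le\Gamma.\tag{3.6}$$

It remains to compare $\Pi$ with $\Gamma$.

**Step 3.** We bound the total effect of the operators $S_{J_k}$.

Put $m=\min\{\Gamma,\Pi\}$, so that $m\ge R_K(x)>0$. Minkowski's inequality gives $|\sqrt{\Gamma_k}-\sqrt{\Pi_k}|\le\sqrt{Z_k}$. Since $\min\{\Gamma_k,\Pi_k\}\le m$, it follows that

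$$\max\{\Gamma_k,\Pi_k\}\le2(m+Z_k),\qquad(\sqrt{\Gamma_k}+\sqrt{\Pi_k})^2\le(2\sqrt m+\sqrt{Z_k})^2\le5(m+Z_k).\tag{3.7}$$

For $k\ge1$, put $\delta_k=R_k(x_k)-R_k(x_{k-1})$, which is nonnegative by Lemma 2.3. For $k\ge 0$, put $\Delta_k=\sum_{j>k}\delta_j$. By (3.4),

$$R_{j-1}(x_{j-1})\le R_j(x_j)-\delta_j+E_j(x_{j-1}),\qquad 1\le j\le K.$$

Summing over $j>k$ yields $R_k(x_k)+\Delta_k\le\Pi_k$. Also, (3.4) yields $R_k(x)\le\Gamma_k$.

Introduce

$$V_k=m+\max_{k\le j\le K}\{Z_j+D_j(z_j)\},\qquad0\le k\le K.$$

Then $V_K=m$, the numbers $V_k$ do not decrease as $k$ decreases, and $m+Z_{-1}\le V_0$. Using $z_k=x-x_k$, $\delta_k\le R_k(x_k)$ and (3.7), we obtain

$$R_k(z_k)\le5V_k,\qquad\Delta_{k-1}\le\Pi_k\le2V_k,\qquad1\le k\le K.\tag{3.8}$$

**Step 4.** We show that $V_0\le e^{1+38\tau}m$.

For $k\ge1$, write $z_{k-1}=z_k+u_k$, where $u_k=x_k-S_{J_k}x_k$. Lemma 2.3 gives $\widetilde D_k(u_k)\le\varepsilon_k\delta_k$. By (3.5), Minkowski's inequality and (3.8),

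$$\begin{aligned}
\big[a_{k-1}\big(m+Z_{k-1}+D_{k-1}(z_{k-1})\big)\big]^{1/2}
&\le\big[m+Z_k+\widetilde D_k(z_k+u_k)\big]^{1/2}\\
&\le\big[m+Z_k+D_k(z_k)+\varepsilon_kR_k(z_k)\big]^{1/2}+\sqrt{\varepsilon_k\delta_k}\\
&\le\sqrt{(1+5\varepsilon_k)V_k}+\sqrt{\varepsilon_k\delta_k}.
\end{aligned}$$

The last expression is also at least $\sqrt{V_k}$, so it bounds $\sqrt{a_{k-1}V_{k-1}}$. Therefore

$$\log\frac{V_{k-1}}{V_k}\le\log\frac1{a_{k-1}}+5\varepsilon_k+2\sqrt{\frac{\varepsilon_k\delta_k}{V_k}}.\tag{3.9}$$

Put $L=\log(V_0/m)$. By (3.8), we have $V_k\ge\max\{m,u/2\}$ for every $u\in[\Delta_k,\Delta_{k-1}]$. These intervals have lengths $\delta_k$ and disjoint interiors, and they lie in $[0,2V_0]$. Hence

$$\sum_{k=1}^K\frac{\delta_k}{V_k}\le\int_0^{2V_0}\frac{du}{\max\{m,u/2\}}=2+2L.$$

Now sum (3.9), and use (3.1) and the Cauchy–Schwarz inequality. This gives

$$L\le11\tau+4\sqrt{\tau(1+L)}\le19\tau+\tfrac12(1+L).$$

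Thus $L\le1+38\tau$.

**Step 5.** We complete the comparison.

By (3.7) with $k=-1$ and Step 4,

$$\max\{\Gamma,\Pi\}\le2V_0\le2e^{1+38\tau}\min\{\Gamma,\Pi\}.$$

By (3.6), both $P_t(x)/G_t(x)$ and its reciprocal are at most $2e^{1+40\tau}\le6M^{80}$. □

**Theorem 3.2.** *Let $T$ be a bounded linear operator on $H$ with $M(T)<\infty$. Then there is a bounded invertible operator $W$ such that*

$$\|WTW^{-1}\|\le1,\qquad\|W\|\,\|W^{-1}\|\le6M(T)^{80}.$$

*Proof.* For $\eta>0$, the operator $U(x,x')=(Tx+\eta x',\eta x)$ is invertible on $H\oplus H$. It tends to $T\oplus0$ in norm as $\eta\to0$. Given $K\ge1$, choose $0<\eta\le1/K$ so small that the numbers $\rho_k=\max\{1,\|U^{2^k}\|\}$ satisfy $\prod_{k\le K}\rho_k\le M(T)+1/K$.

Apply Theorem 3.1 to $G_t(v)=\|U^tv\|^2$, and put $Q_t(v)=P_t(U^{-t}v)$. With $c_K=6(M(T)+1/K)^{80}$, we have

$$c_K^{-1}\|v\|^2\le Q_t(v)\le c_K\|v\|^2,\qquad Q_{t+1}(Uv)\le Q_t(v).$$

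The average $\overline Q_K=2^{-K}\sum_{t<2^K}Q_t$ has the same two-sided bounds, and

$$\overline Q_K(Uv)\le\overline Q_K(v)+c_K2^{-K}\|Uv\|^2.\tag{3.10}$$

Let $Q$ be a pointwise cluster point, as $K\to\infty$, of the forms $x\mapsto\overline Q_K(x,0)$. Since $\|U(x,0)-(Tx,0)\|\le\|x\|/K$, we obtain

$$Q(Tx)\le Q(x),\qquad c^{-1}\|x\|^2\le Q(x)\le c\|x\|^2,\qquad c=6M(T)^{80}.$$

Take for $W$ the positive square root of the operator representing $Q$. □

The same proofs work in complex Hilbert spaces. An affine mapping is treated by applying the theorem to its linear part.

**Corollary 3.1.** (a) *A bounded linear operator satisfying (1.1) with $\theta_n\ge0$ and $\sum\theta_n/n<\infty$ is similar to a nonexpansive operator.*

(b) *Let $\{T(t)\}_{t\ge0}$ be a strongly continuous linear semigroup on $H$ with $\int_0^\infty\log^+\|T(t)\|\,dt/t<\infty$. Then a single equivalent inner product makes every $T(t)$ nonexpansive.*

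*Proof.* (a) The function $\varphi(n)=\log^+\|T^n\|$ is subadditive, and $\varphi(n)\le\theta_n$. For $k\ge2$, average the inequality $\varphi(2^k)\le\varphi(n)+\varphi(2^k-n)$ over $2^{k-2}\le n<2^{k-1}$. This gives

$$\varphi(2^k)\le4\sum_{2^{k-2}\le n<2^k}\frac{\theta_n}{n}.$$

Hence $M(T)<\infty$, and Theorem 3.2 applies.

(b) The same averaging with integrals gives $\sum_{k\in\mathbb Z}\log^+\|T(2^k)\|<\infty$. Theorem 3.2 therefore applies to the operators $T(2^{-j})$ with a constant independent of $j$. A cluster point of the resulting forms makes $T(t)$ nonexpansive for every dyadic rational $t\ge 0$. Strong continuity gives the conclusion for all $t\ge0$. □

We next show that Theorem 3.2 is sharp. In prescribing bounds $\|T^{2^k}\|\le\rho_k$, we may assume $\rho_{k+1}\le\rho_k^2$. Indeed, successively replacing $\rho_{k+1}$ by $\min\{\rho_{k+1},\rho_k^2\}$ does not change the class of operators.

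**Theorem 3.3.** *Let $\rho_k\ge1$ and $\rho_{k+1}\le\rho_k^2$ for all $k\ge0$. The following are equivalent.*

(a) $\prod_k\rho_k<\infty$.

(b) *Every linear operator on a Hilbert space with $\|T^{2^k}\|\le\rho_k$ for all $k$ is similar to a nonexpansive operator.*

(c) *Every asymptotically nonexpansive linear operator on $\ell^2$ with these bounds is similar to a nonexpansive operator.*

*Proof.* Theorem 3.2 shows that (a) implies (b), and (b) clearly implies (c). Suppose that (a) fails. Put $t_k=\log\rho_k$, so that $t_{k+1}\le2t_k$ and $\sum t_k=\infty$. For $n\in\mathbb Z$, define

$$\omega(n)=\inf\Big\{\sum_k|d_k|t_k:\ n=\sum_kd_k2^k\Big\},$$

where the infimum is over finitely supported integer sequences $\{d_k\}_{k\ge0}$. Then $\omega(0)=0$, $\omega(2^k)\le t_k$, and $|\omega(j+n)-\omega(j)|\le\omega(n)$.

**Step 1.** We show that $\omega$ is unbounded.

If $|d_k|\ge2$, replace two copies of $\pm2^k$ by one copy of $\pm2^{k+1}$. This reduces $\sum|d_k|$ and does not increase the cost. It therefore suffices to consider digits $d_k\in\{0,\pm1\}$.

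Let $n=1+4+\dots+4^m$ and $1\le i\le m$. The distance from $n$ to $2^{2i+1}\mathbb Z$ exceeds $\frac23 4^i$. If $d_{2i-1}=d_{2i}=0$, this distance would be less than $\frac12 4^i$. So one of these two digits is nonzero. As $t_{2i-1}\ge t_{2i}/2$, we get $\omega(n)\ge\frac12\sum_{i=1}^mt_{2i}$. The last sum tends to infinity because $t_{2i+1}\le2t_{2i}$.

**Step 2.** We construct the operator.

Starting with $n_0=0$, choose $n_r>2n_{r-1}$ such that

$$\omega(n_r)\ge2^r\Big(1+\max_{0\le n\le n_{r-1}}\omega(n)\Big).$$

Put $\phi_r(j)=r^{-1/2}\min\{1,\omega(j)/\omega(n_r)\}$. Then $\sum\phi_r(n_r)^2=\infty$, and the numbers in Lemma 2.4 satisfy

$$b_n\le\sum_{r:\,n_r\ge n}r^{-1/2}\min\{1,\omega(n)/\omega(n_r)\}.$$

Consequently, $b_n\le\omega(n)$ for all $n$, and $b_n\le r^{-1/2}+2^{-r}$ when $n_{r-1}<n\le n_r$. The operator in Lemma 2.4 is therefore asymptotically nonexpansive and satisfies $\|T^{2^k}\|\le1+t_k\le\rho_k$. Thus (c) fails. □

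We now turn to nonlinear mappings. Let $C\subset\mathbb R^d$ have nonempty interior. A *Lyapunov field* for a Lipschitzian mapping $T:C\to C$ is a measurable family $\{Q_x\}_{x\in C}$ of forms on $\mathbb R^d$ such that $c^{-1}\|v\|^2\le Q_x(v)\le c\|v\|^2$ for some constant $c$, and

$$Q_{Tx}(T'(x)v)\le Q_x(v),\quad\forall v\in\mathbb R^d,\tag{3.11}$$

for almost every $x$. This is the infinitesimal counterpart of (1.2).

**Theorem 3.4.** *Every bi-Lipschitz bijection $T$ of $\mathbb R^d$ with $M(T)<\infty$ has a Lyapunov field with $c=6M(T)^{80}$.*

*Proof.* The mappings $T$ and $T^{-1}$ preserve null sets. By Lemma 2.2, there is a Borel set of full measure, invariant under both, on which $T$ is differentiable. Its derivative there is invertible because $T$ is bi-Lipschitz.

For $x$ in this set, apply Theorem 3.1 to $G_t^x(v)=\|(T^t)'(x)v\|^2$, with $\rho_k=\max\{1,\mathrm{Lip}(T^{2^k})\}$. The resulting forms $P_t^x$ are measurable in $x$. Define

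$$Q_{t,y}(v)=P_t^x\big([(T^t)'(x)]^{-1}v\big),\qquad x=T^{-t}y.$$

These forms have the required two-sided bounds, and the chain rule gives $Q_{t+1,Ty}(T'(y)v)\le Q_{t,y}(v)$. As in (3.10), their averages over $t<2^K$ satisfy (3.11) up to the error $c2^{-K}\mathrm{Lip}(T)^2\|v\|^2$.

The averages, viewed as matrix-valued functions, are bounded in $L^2$ of a Gaussian measure. By weak compactness and Mazur's lemma, convex combinations of their tails converge almost everywhere along a subsequence. The limit, set equal to $\|v\|^2$ on the exceptional null set, is a Lyapunov field. □

Without invertibility, even this conclusion can fail at every positive rate. The proof below uses the parallelogram law in the manner of the nonembedding arguments for diamond and Laakso graphs; see [17].

**Theorem 3.5.** *Let $\theta_n\ge0$ for $n\ge1$.*

(a) *If $\theta_m=0$ for some $m$, then every mapping $T:C\to C$ satisfying (1.1) is conjugate to a nonexpansive mapping.*

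(b) *If $\theta_n>0$ for all $n$, then there is a self-mapping $T$ of $C=[0,1]\times[0,2]$ satisfying (1.1) and*

$$\sum_{n=1}^\infty\sup_{x\in C}\|T^{n+1}x-T^nx\|<\infty,\tag{3.12}$$

*which has no Lyapunov field and is not conjugate to a nonexpansive mapping.*

*Proof.* For (a), take $\Phi(x)=(x,Tx,\dots,T^{m-1}x)\in H^m$. We prove (b) in four steps.

**Step 1.** We define $T$ and verify (3.12).

Put $\vartheta_\nu=\min\{\frac12,\theta_1,\dots,\theta_\nu\}$. For $s\in(0,1]$, let $\nu(s)\ge1$ be determined by $2^{-\nu(s)}<s\le2^{1-\nu(s)}$, and set

$$\kappa(s)=\frac{\vartheta_{\nu(s)}}{\nu(s)},\qquad\sigma(s)=\Big(\frac{\vartheta_{\nu(s)}}{24}\Big)^{1/2},\qquad g(s)=\int_0^s(1-\kappa),\qquad\Sigma(s)=\int_0^s\sigma.$$

The function $\kappa$ is positive, nondecreasing and at most $\frac12$. Thus $g$ is increasing and bi-Lipschitz, and $g^n(s)\downarrow0$. Since $g(s)\ge(1-\kappa(s))s$, we also have

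$$\sum_{n}\kappa(g^n(s))=\infty,\qquad s>0.\tag{3.13}$$

Let $\ell_m=6^{-m}$ and $Y_m=[\ell_m,2\ell_m]$ for $m\ge0$. For $h\in Y_m$, define

$$\psi(s,h)=\ell_{m+1}+\mathrm{dist}\big(\Sigma(s)+h/3,\ 2\ell_{m+1}\mathbb Z\big)\in Y_{m+1}.$$

Interpolate affinely in $h$ on each gap $[2\ell_{m+1},\ell_m]$, and put $\psi(s,0)=0$. Such a gap has length $4\ell_{m+1}$, and the values at its endpoints lie in $[0,2\ell_{m+1}]$. Hence

$$|\psi(s,h)-\psi(\bar s,\bar h)|\le|\Sigma(s)-\Sigma(\bar s)|+\tfrac12|h-\bar h|.\tag{3.14}$$

Define $T(s,h)=(g(s),\psi(s,h))$. The second coordinate of $T^n$ lies in $[0,2\ell_n]$. For the first coordinate, $0\le g^n(s)-g^{n+1}(s)\le g^n(1)-g^{n+1}(1)$. Both bounds are summable, so (3.12) holds.

**Step 2.** We verify (1.1).

Fix $n\ge1$. For $s>0$, let $\nu_j,\kappa_j,\sigma_j$ be the values of $\nu,\kappa,\sigma$ at $g^j(s)$, and put

$$a(s)=\prod_{j=0}^{n-1}(1-\kappa_j),\qquad b(s)=\sum_{j=0}^{n-1}2^{j+1-n}\sigma_j,\qquad\Lambda=\sum_{j=0}^{n-1}\kappa_j.$$

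If $\nu_j\ge n$, then $\vartheta_{\nu_j}\le\theta_n$. Otherwise, since the $\kappa_j$ are nonincreasing,

$$\vartheta_{\nu_j}\le n\kappa_j\le\frac{n\Lambda}{j+1}\le(n-j)\Lambda.$$

The Cauchy–Schwarz inequality now gives

$$b(s)^2\le\frac1{12}\sum_{j=0}^{n-1}2^{j+1-n}\big(\theta_n+(n-j)\Lambda\big)\le\frac{\theta_n+2\Lambda}{6}.$$

We also have $b(s)^2\le\frac1{12}$ and $a(s)^2\le e^{-2\Lambda}$. Use $e^{-2\Lambda}\le1-\Lambda/2$ when $\Lambda\le1$, and $e^{-2}+\frac19<1$ when $\Lambda>1$. In both cases,

$$a(s)^2+\tfrac43b(s)^2\le1+\theta_n.\tag{3.15}$$

For $\bar s<s$, let $A$ and $B$ be the averages of $a$ and $b$ over $[\bar s,s]$. Iterating (3.14), and using $(g^j)'\le1$, we get

$$\begin{aligned}
\|T^n(s,h)-T^n(\bar s,\bar h)\|^2
&\le A^2(s-\bar s)^2+\big(B(s-\bar s)+\tfrac12|h-\bar h|\big)^2\\
&\le\big(A^2+\tfrac43B^2\big)(s-\bar s)^2+|h-\bar h|^2.
\end{aligned}$$

Jensen's inequality and (3.15) yield (1.1). The case $s=\bar s$ follows directly from (3.14).

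**Step 3.** We show that no measurable family of forms with $c^{-1}\|v\|^2\le Q_x(v)\le c\|v\|^2$ satisfies (3.11) almost everywhere on $Y=\bigcup_m[0,1]\times Y_m$.

Suppose that such a family exists. By Fubini's theorem and the bi-Lipschitz property of $g$, we can choose $s>0$ with two properties. No point $s_m=g^m(s)$ is a power of $2$, and for every $m$, (3.11) holds at $(s_m,h)$ for almost every $h\in Y_m$. For almost every such $h$,

$$T'(s_m,h)(1,0)=(1-\kappa_m,\ \epsilon(h)\sigma_m),$$

where $\epsilon(h)=\pm1$ is the slope of the distance function in the definition of $\psi$.

As $h$ runs through $Y_m$, the argument of that distance function runs through exactly one period. So, for $h$ uniform on $Y_m$, the pair $(\psi(s_m,h),\epsilon(h))$ is uniform on $Y_{m+1}\times\{\pm1\}$.

Let $p_m\in[c^{-1},c]$ be the average of $Q_{(s_m,h)}(1,0)$ over $h\in Y_m$. When (3.11) is averaged, the terms linear in $\epsilon$ cancel. Since $\sigma_m^2=\nu_m\kappa_m/24$, we obtain

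$$p_m\ge(1-\kappa_m)^2p_{m+1}+\frac{\sigma_m^2}{c}\ge p_{m+1}+\kappa_m\Big(\frac{\nu_m}{24c}-2c\Big).$$

Now $\nu_m\to\infty$, so (3.13) forces $p_m\to-\infty$. This is a contradiction.

**Step 4.** We exclude (1.2).

Suppose that a bi-Lipschitz embedding $\Phi$ satisfies (1.2). Put $Q_x(v)=\|\Phi'(x)v\|^2$ where the derivative exists, and $Q_x(v)=\|v\|^2$ elsewhere. These forms are measurable and have uniform two-sided bounds.

Near almost every point of $Y$, the mapping $T$ is affine with invertible derivative. By Lemma 2.2, $\Phi$ is therefore differentiable at both $x$ and $Tx$ for almost every $x\in Y$. Differentiating (1.2) gives (3.11) at these points, contrary to Step 3. □

**Remark 3.1.** *Corollary 3.1 covers every linear operator satisfying Schu's condition [2]. It also covers every linear operator with $\theta_n/\alpha_n\to0$, as in [3, 4], when $\alpha_n=O(n^{-a})$ for some $a>0$. Unlike the criteria in [10, 11, 12], it needs no comparison operator, operator inequality or spectral hypothesis. The new inner product is adapted to $T$ and need not keep the other constraint mappings in [4] nonexpansive.*

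*For nonlinear mappings, take any positive null sequence $\{\alpha_n\}$ and apply Theorem 3.5 with $\theta_n=\alpha_n/n$. The resulting mapping satisfies (1.3) for every sequence $\{y_n\}\subset C$. Thus the class treated in [3, 4] cannot be reduced to nonexpansive mappings in Hilbert spaces by bi-Lipschitz changes of variables, even when $C$ is planar.*

**Remark 3.2.** *Theorem 3.3 is a complete answer for bounds on the dyadic powers. For bounds (1.1) on all powers of a linear operator, with $\theta_n\downarrow0$, our answer is partial. The condition $\sum\theta_n/n<\infty$ forces similarity, by Corollary 3.1. If $\sum\theta_n^2/n=\infty$, similarity can fail. Indeed, Lemma 2.4 applies with $n_r=4^r$ and $\phi_r(j)=\frac34\theta_{4^r}\,j/4^r$, for which $b_n\le\theta_n$. For $\theta_n=(\log(n+1))^{-a}$, similarity is therefore guaranteed when $a>1$ and can fail when $0<a\le\frac12$. We leave the range $\frac12<a\le1$ open.*
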